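# A Short Proof of the Regret Bound for Continuous Time Associative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the bandit problem of György, Kocsis, Szabó and Szepesvári, in which side information precedes each decision, options take a random time to execute, and performance is measured by reward per unit time. Their algorithm combines upper confidence bounds with forced sampling up to a threshold $A_t=f(t)\log t$, where $f(t)\to\infty$, and their main theorem bounds its expected regret by $O(A_n)$. We prove this bound by a counting argument, the continuity of a ratio, and one application of Hoeffding's inequality. The proof does not need the confidence bounds to be valid. We also show that the original statement tacitly excludes some oscillating thresholds, and that our proof covers every threshold sequence for which the statement is true.

## 1 Introduction

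In the multi-armed bandit problem of Robbins [1952] all decisions take the same time. György et al. [2007] studied a model in which they do not. As an example, think of a workshop with one machine. Jobs of several types arrive, each job can be done in several ways, and the chosen way affects both the payment and the time for which the machine is occupied. The owner wants to maximize income per hour. Whether a slow but well paid method is worth using depends on what the other jobs would earn in the meantime, so the job types cannot be treated as separate bandit problems.

György et al. estimate the reward rate of every stationary policy and follow the policy with the largest upper confidence bound, except when some option has been tried fewer than $A_t$ times on the current job type. Their Theorem 6 states that the expected regret after $n$ decisions is $O(A_n)$. (We refer throughout to the version of their paper with forced sampling. The proceedings version treats a different rule.) Their proof derives confidence intervals for the reward rates from a Bernstein-type martingale inequality and an $L^1$ deviation inequality for empirical distributions. It combines these with the optimality equations for semi-Markov decision problems, the UCB1 argument of Auer et al. [2002], and a further deviation bound on how often each job type has appeared. Related rate maximization problems have since been studied with other algorithms [Neely, 2020; Boursier *et al.*, 2021; Tian and Yang, 2026], but we know of no other proof of this theorem.

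For ordinary bandits, forced sampling has a simple analysis. Vakili et al. [2013, Theorem 2] observe that with $f(t)\log t$ samples of every arm, the probability of an estimation error of any *fixed* size is summable over $t$. We borrow this idea. Cowan and Katehakis [2015] give almost sure results for a similar forcing rule. These analyses do not apply directly here. The algorithm checks only the sample counts of the current job type, while its estimates involve all types, so it may act on an estimate that rests on too few samples.

We handle such trials by counting them. Whenever type $x$ is undersampled, the next trial is a forced trial of type $x$ with probability $p(x)$, the frequency of that type. The expected number of trials at which $x$ is undersampled is therefore exactly $1/p(x)$ times the expected number of forced trials of type $x$, and there are few of those. Exchanging the probability of an observation for its indicator in this way is a known device; Liu et al. [2023] use it for combinatorial bandits under the name *triggering probability equivalence*. At all other trials the confidence bonus tends to zero, so we can treat it as a small perturbation. Together these two observations replace all the tools listed above.

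Section 2 recalls the problem and the algorithm. Section 3 contains two elementary lemmata, Section 4 proves the regret bound, and Section 5 concludes.

## 2 The algorithm

The model and the algorithm are those of [György *et al.*, 2007]. The side information $x_1,x_2,\ldots$ is i.i.d. with distribution $p$ on a finite set $\mathcal X$. We take $p(x)>0$ for all $x$, since values of probability zero never occur and receive no weight in the estimates below. In trial $t$ the decision maker sees $x_t$, selects $I_t\in\mathcal A=\{1,\ldots,K\}$, and observes a reward $r_t\in[r_{\min},r_{\max}]$ and a delay $\delta_t\in[\delta_{\min},\delta_{\max}]$, where $\delta_{\min}>0$.

The environment is stationary and memoryless. That is, $x_t$ is independent of the past, and given the past and $(x_t,I_t)=(x,i)$, the pair $(r_t,\delta_t)$ has a law that depends only on $(x,i)$. We write $(r_i(x),\delta_i(x))$ for its mean. As usual [Lattimore and Szepesvári, 2020, Section 4.6], we may draw an i.i.d. sequence from this law in advance for each $(x,i)$, and reveal its $s$-th term when $(x,i)$ is used for the $s$-th time.

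The *gain* of an allocation policy is
$$\limsup_{n\to\infty}\frac{\mathbb E\left[\sum_{t=1}^n r_t\right]}{\mathbb E\left[\sum_{t=1}^n\delta_t\right]},$$
and $\lambda^*$ is the supremum of the gains of all allocation policies. The *regret* is
$$R_n=\sum_{t=1}^n(\lambda^*\delta_t-r_t).$$
Let $\mathcal U$ be the finite set of stationary policies $u:\mathcal X\to\mathcal A$. The gain of $u\in\mathcal U$ is
$$\lambda^u=\frac{r^u}{\delta^u},\qquad r^u=\sum_x p(x)\,r_{u(x)}(x),\qquad \delta^u=\sum_x p(x)\,\delta_{u(x)}(x).\tag{1}$$

Collect the unknown means in a vector
$$\theta=\big(p(x),\,r_i(x),\,\delta_i(x)\big)_{x\in\mathcal X,\,i\in\mathcal A}\in\mathbb R^d,\qquad d=(2K+1)|\mathcal X|.$$
Let $T_i(x,t)$ count the trials $s\le t$ with $(x_s,I_s)=(x,i)$. The estimate $\overline\theta_t$ replaces $p(x)$ by the frequency $p_t(x)$ of $x$ among $x_1,\ldots,x_t$, and replaces $r_i(x)$ and $\delta_i(x)$ by the averages of their $T_i(x,t)$ observations. Substituting $\overline\theta_t$ for $\theta$ in (1) gives the estimated gain $\overline\lambda{}_t^u$. After trial $t$ the algorithm computes
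$$u_t^{\rm UCB}\in\operatorname*{argmax}_{u\in\mathcal U}\big(\overline\lambda{}_t^u+c_t(u)\big).$$
The bonus is given by equation (5) of György et al. with $\epsilon=1/t^2$:
$$c_t(u)=\kappa\Big(\sum_x p_t(x)\,\phi_t\big(T_{u(x)}(x,t)\big)+\psi_t\Big),\tag{2}$$
where $\kappa=\frac{r_{\max}}{\delta_{\min}}\big(1+\frac{\delta_{\max}}{\delta_{\min}}\big)$ and, with $D=2|\mathcal X|+1$,
$$\phi_t(T)=\sqrt{\frac{2(1+1/T)\log(Dt^3)}{T}}+\frac{\sqrt2}{3}\,\frac{\log(Dt^3)}{T},\qquad \psi_t=\sqrt{\frac{2\log(2^{|\mathcal X|}Dt^2)}{t}}.$$
Ties may be broken arbitrarily, and any convention for $u_t^{\rm UCB}$ may be used while some count is zero.

Given deterministic thresholds $A_t$, let
$$S_t(x)=\Big\{\min_i T_i(x,t-1)<A_t\Big\}$$
be the event that $x$ is undersampled before trial $t$. The algorithm selects $I_t=v_t(x_t)$, where
$$v_t(x)=\begin{cases}\operatorname{argmin}_i T_i(x,t-1)&\text{if }S_t(x)\text{ occurs},\\ u_{t-1}^{\rm UCB}(x)&\text{otherwise}.\end{cases}\tag{3}$$
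Both the events $S_t(x)$ and the policy $v_t\in\mathcal U$ are determined before $x_t$ is drawn.

## 3 Some useful lemmata

The only outside result we use is the inequality of Hoeffding [1963]: if $\overline Y_s$ is the average of $s$ i.i.d. variables with mean $\mu$ and values in an interval of length $b$, then for every $\eta>0$,
$$\mathbb P\big(|\overline Y_s-\mu|\ge\eta\big)\le 2e^{-2s\eta^2/b^2}.\tag{4}$$

The first lemma is standard, and we prove it for completeness.

**Lemma 1** *We have $\lambda^*=\max_{u\in\mathcal U}\lambda^u$. Moreover, with $L=\max_{u\in\mathcal U}(\lambda^*\delta^u-r^u)$,*
$$\mathbb E[R_n]\le L\sum_{t=1}^n\mathbb P(\lambda^{v_t}<\lambda^*).$$

*Proof.* Consider any allocation policy, and condition on the first $t-1$ trials and on the policy's internal randomness, if any. Its choice in trial $t$ is then a fixed function $v_t\in\mathcal U$ of $x_t$, so the conditional means of $r_t$ and $\delta_t$ are $r^{v_t}$ and $\delta^{v_t}$. Hence $\mathbb E[r_t]\le(\max_u\lambda^u)\,\mathbb E[\delta_t]$ for all $t$, which gives the first claim. The conditional mean of $\lambda^*\delta_t-r_t$ is $\lambda^*\delta^{v_t}-r^{v_t}$. This is at most $L$ and vanishes when $\lambda^{v_t}=\lambda^*$, which gives the second. $\square$

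**Lemma 2** *Under algorithm (3), for every $x\in\mathcal X$ and every integer $m\ge0$,*
$$\sum_{t:\,A_t\le m}\mathbb P\big(S_t(x)\big)\le\frac{Km}{p(x)}.$$

*Proof.* If $A_t\le m$, $S_t(x)$ occurs and $x_t=x$, then trial $t$ increments a count $T_i(x,\cdot)$ that is below $m$. This happens at most $m$ times for each $i$. Since $x_t$ is independent of $S_t(x)$,
$$p(x)\sum_{t:\,A_t\le m}\mathbb P\big(S_t(x)\big)=\mathbb E\Big[\sum_{t:\,A_t\le m}\mathbb I\big(S_t(x),\,x_t=x\big)\Big]\le Km.\qquad\square$$

## 4 Main result

Write $N_n(m)$ for the number of $t\le n$ with $A_t>m$.

**Theorem 3** *Let $A_t=f(t)\log t$ with $f(t)\to\infty$, and let $c_t(u)$ be given by (2). There is a constant $C$, depending only on the environment and on $f$, such that algorithm (3) satisfies*
$$\mathbb E[R_n]\le LKm\sum_{x\in\mathcal X}\frac1{p(x)}+L\,N_n(m)+C\tag{5}$$
*for all integers $n\ge1$ and $m\ge0$. In particular, for nondecreasing thresholds the choice $m=\lceil A_n\rceil$ makes $N_n(m)=0$ and gives*
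$$\mathbb E[R_n]=O(A_n).$$

**Remark 4** *György et al. also assume $A_t/t\to0$, which we do not need. They do not mention monotonicity, but the conclusion $O(A_n)$ is false without some restriction on oscillation. Proposition 5 below shows this, and shows that (5) yields their theorem for every threshold sequence, monotone or not, for which it holds.*

*Proof of Theorem 3.* Let $G_t$ be the event that none of the events $S_t(x)$, $x\in\mathcal X$, occurs. On $G_t$ all counts $T_i(x,t-1)$ are at least $A_t$, and $v_t=u_{t-1}^{\rm UCB}$.

Choose $\Delta>0$ such that every suboptimal $u\in\mathcal U$ has $\lambda^u\le\lambda^*-\Delta$. The finitely many ratios (1) are continuous at $\theta$, because their denominators are positive. So there is an $\eta>0$, independent of $t$, such that
$$\|\overline\theta_{t-1}-\theta\|_\infty<\eta\quad\Longrightarrow\quad\max_u\big|\overline\lambda{}_{t-1}^u-\lambda^u\big|<\Delta/4.$$
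Since $\phi_{t-1}$ is decreasing and $A_t/\log t\to\infty$, there is also a deterministic $t_0\ge2$ such that for $t\ge t_0$ we have $A_t\ge1$ and, on $G_t$,
$$\max_u|c_{t-1}(u)|\le|\kappa|\big(\phi_{t-1}(A_t)+\psi_{t-1}\big)<\Delta/4.\tag{6}$$
When both bounds hold, each index $\overline\lambda{}_{t-1}^u+c_{t-1}(u)$ differs from $\lambda^u$ by less than $\Delta/2$, so only an optimal policy can have the largest index. Thus, for $t\ge t_0$,
$$\mathbb P(\lambda^{v_t}<\lambda^*)\le\sum_x\mathbb P\big(S_t(x)\big)+e_t,\qquad e_t=\mathbb P\big(G_t,\ \|\overline\theta_{t-1}-\theta\|_\infty\ge\eta\big).\tag{7}$$

On $G_t$, each coordinate of $\overline\theta_{t-1}$ is the average of the first $s$ terms of its own i.i.d. sequence, for some $s$ with $A_t\le s\le t-1$. (For the frequencies $s=t-1$, which is at least as large as any count.) The terms lie in intervals of length $b=\max\{1,\,r_{\max}-r_{\min},\,\delta_{\max}-\delta_{\min}\}$. A union bound over the $d$ coordinates and the possible values of $s$, together with (4), gives
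$$e_t\le 2d\,t\,e^{-2\eta^2A_t/b^2}=2d\,t^{\,1-2\eta^2f(t)/b^2}.$$
The exponent tends to $-\infty$, so $C=L\big(t_0+\sum_{t\ge t_0}e_t\big)$ is finite.

Now apply Lemma 1. Bound $\mathbb P(\lambda^{v_t}<\lambda^*)$ by $1$ when $t<t_0$ or $A_t>m$, and by (7) otherwise. Summing over $t\le n$ and using Lemma 2 gives (5). $\square$

It remains to justify Remark 4. Let $\mathcal E_0$ be the environment with one value of the side information, unit delays, and two options that always pay $1$ and $0$ respectively.

**Proposition 5** *Let $A_t=f(t)\log t$ with $f(t)\to\infty$.*

*(a) If $\mathbb E[R_n]=O(A_n)$ in $\mathcal E_0$, then (5) gives $\mathbb E[R_n]=O(A_n)$ in every environment.*

*(b) If $A_t=\sqrt t$ for even $t$ and $A_t=\log^2t$ for odd $t$, then $A_t/\log t\to\infty$ and $A_t/t\to0$, but $\mathbb E[R_n]$ is not $O(A_n)$ in $\mathcal E_0$.*

*Proof.* In $\mathcal E_0$ the regret $R_n$ is the number of times the second option has been selected. Let $m_n=\lfloor\mathbb E[R_n]\rfloor$ in this environment, and consider a run with $R_n\le m_n$. In that run every trial $t\le n$ with $A_t>m_n$ is forced, and increments a count that is at most $m_n$. This happens at most $m_n+1$ times for each option, so
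$$N_n(m_n)\le2m_n+2.\tag{8}$$
In (a) we have $m_n=O(A_n)$, and the claim follows from (8) by taking $m=m_n$ in (5).

In (b), if $m_n<\sqrt{n/2}$, then $N_n(m_n)$ counts every even $t\in[n/2,n]$, which contradicts (8) for large $n$. Hence $\mathbb E[R_n]\ge\sqrt{n/2}$ for all large $n$, whereas $A_n=\log^2n$ for odd $n$. $\square$

## 5 Conclusions and further work

We have derived the regret bound of György et al. from two facts. The expected number of trials at which some sample count is below the threshold is at most a constant times the expected number of forced trials. All other trials together contribute bounded expected regret.

The formula for the bonus enters only through (6). The same proof therefore applies to any bonus that tends to zero uniformly on $G_t$, including no bonus at all, so the guarantee is due to the forced sampling. As in the original theorem, the constants depend on the environment, and $C$ also depends on how fast $f$ diverges. We have not tried to optimize them. It would be interesting to know whether the bonus (2) improves on the zero bonus over moderate horizons.

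## References

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[Boursier *et al.*, 2021] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2102.08087.

[Cowan and Katehakis, 2015] W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.

[György *et al.*, 2007] A. György, L. Kocsis, I. Szabó, and Cs. Szepesvári. Continuous time associative bandit problems. In *Proceedings of IJCAI*, 2007. Theorem and equation numbers refer to the version with forced sampling and $\tilde O(\log n)$ regret.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

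[Lattimore and Szepesvári, 2020] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Liu *et al.*, 2023] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. In *Proceedings of ICML*, 2023. arXiv:2303.17110.

[Neely, 2020] M. J. Neely. Fast learning for renewal optimization in online task scheduling. arXiv:2007.09532, 2020.

[Robbins, 1952] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58:527–535, 1952.

[Tian and Yang, 2026] M. Tian and S. Yang. Reward-rate policy gradient for efficient machine learning engineering agents. arXiv:2609.36393, 2026.

[Vakili *et al.*, 2013] S. Vakili, K. Liu, and Q. Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. *IEEE Journal of Selected Topics in Signal Processing*, 7(5):759–767, 2013. arXiv:1106.6104.
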